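\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}

\title{On Rare States and the Efficiency of Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brandl, Huang, and Jain show that in two-state sequential social learning with tail-regular signals of exponent $\alpha\ge1$, no disclosure policy and no finite budget of transfers can make the expected number of mistakes finite. We study how far this impossibility extends to finitely many states, with two actions and signals that never rule out a state. For every such signal distribution, we construct two additional states of total prior probability $\eps\le 1/2$ with which disclosure alone yields $O(\log(1/\eps))$ expected mistakes. For a fixed finite budget, no choice of additional states improves this order, and none makes learning efficient under full disclosure. More generally, let $F$ be a continuous, symmetric, unbounded distribution of private beliefs. Some finite set of additional states makes efficient learning attainable with a finite budget if and only if $\int_0^1\sqrt{q^{-1}\log(1/F(q))}\,dq<\infty$. We also characterize when efficient learning is attainable with a finite budget in a given environment with monotone likelihood ratios.
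\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Can a planner who controls only what people hear about each other's choices keep the total cost of herding finite? A herd is corrected when someone acts against it, and a rational agent does so only if she doubts the herd enough. The planner can create doubt by making his reports unreliable, but unreliable reports cause mistakes. The answer therefore depends on how much dissent a given amount of doubt can buy.

\citet{BHJ}, henceforth BHJ, give a negative answer in the canonical model with two states. Following \citet{RV}, they call learning \emph{efficient} if the expected number of incorrect actions is finite. They assume that the distribution of private beliefs satisfies $F(q)=\Theta(q^\alpha)$ near zero. When $\alpha\ge1$, learning is inefficient without intervention, and they prove that it remains so under every disclosure policy, even if the planner also has a finite budget for subsidies.

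We show that this conclusion can be reversed by an arbitrarily small change in the prior. Suppose that agents decide whether to adopt a technology. With probability $1-\eps$, the technology is good or bad, and signals are exactly as in BHJ. With probability $\eps$, it is excellent or terrible, and signals are more extreme. Payoffs are unchanged: adoption is correct if the technology is good or excellent. For every $\alpha\ge 1$, we construct such rare states within the exponential family generated by the original signals. We then give a disclosure policy without transfers under which the expected number of mistakes is $O(\log(1/\eps))$ in each of the four states (Theorem~\ref{thm:rare}).

With more than two states, the planner can choose what an agent's doubt is about. Consider a herd on adoption. An agent who suspects that the technology is terrible needs a much weaker signal to dissent than one who suspects, with the same probability, that it is merely bad. The two suspicions cost about the same in mistakes. Yet the dissent produced by the first also tells the planner whether the technology is merely bad. He can thus use doubt about a rare state to learn about a common one.

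Our remaining results give the limits of this device. First, for any rare states of total probability $\eps$, the expected number of mistakes plus the budget is at least of order $\log(1/\eps)$. Moreover, no rare states make learning efficient under full disclosure with a finite budget (Theorem~\ref{thm:lower}). Both statements hold whenever $F(q)=O(q)$. Rare states and information design therefore succeed together although each fails alone.

Second, we identify all the signal distributions for which the device can work. For a continuous, symmetric, unbounded $F$, some finite set of rare states makes efficient learning attainable with a finite budget if and only if
\begin{equation}\label{eq:main}
\int_0^1\sqrt{\frac{\log(1/F(q))}{q}}\;dq<\infty .
\end{equation}
In that case two rare states suffice and transfers are unnecessary (Theorem~\ref{thm:threshold}). Condition~\eqref{eq:main} holds for all tail-regular signals and for Gaussian signals. When it fails, the impossibility survives the addition of any finite set of states.

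Third, for a given environment with finitely many states and monotone likelihood ratios, we give a necessary and sufficient condition for efficient learning to be attainable. The condition is the same with a finite budget as with none (Theorem~\ref{thm:test}). Throughout, there are two actions, no signal rules out a state, and the planner commits to his policy.

\subsection*{Related Literature}
The model goes back to \citet{Banerjee} and \citet{BHW}, and the role of unbounded signals to \citet{SS}. \citet{HMT} and \citet{RV} study the speed of learning. The closest paper is BHJ, from which we take the planner's instruments, the notion of a budget, and the approach of bounding the information in an action by the probability of a mistake. \citet{ABMPT} show that learning is efficient if agents mildly underestimate the quality of others' signals, and BHJ obtain a similar effect from subsidies with an infinite budget. In both papers, efficiency comes from making agents dissent more readily. We obtain this behavior from correctly specified agents who are never paid.

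Social learning with more than two states is studied by \citet{AMF}, \citet{KLLR}, and \citet{Chen}. \citet{Huang} considers a four-state model in which the source of the signals may be uninformative. These papers ask what is eventually learned in the absence of a planner. We are not aware of earlier results on whether a planner can achieve efficient learning with more than two states.

Our policy uses two familiar ideas. Keeping some agents uninformed so that they act on their own signals appears in \citet{Sgroi} and, in a related form, in \citet{PRSS}. Pooling well-founded recommendations with a few unfounded ones is standard in incentivized exploration \citep{KMP,CH,MSS}; see \citet{KL} for recent work on information design in that setting. There, unfounded recommendations are meant to be followed. Here, their purpose is to make agents less willing to follow the well-founded ones. There is also an analogy with reputation, where uncertainty about a rare type disappears under imperfect public monitoring \citep{CMS} but can be sustained by a rating system that withholds information \citep{Ekmekci}.

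\section{Model}\label{sec:model}

\subsection{Setup}
An \emph{environment} consists of a finite set of states $\Omega$, partitioned into nonempty sets $H$ and $L$, a prior $p$ with full support, and signal distributions $(\mu_\omega)_{\omega\in\Omega}$ on a measurable space $S$. We write $n=|\Omega|$ and $p_*=\min_\omega p_\omega$. The distributions $\mu_\omega$ are mutually absolutely continuous, and we fix strictly positive densities $f_\omega$ with respect to a common measure. Let $f_H=\sum_{\omega\in H}f_\omega$ and $f_L=\sum_{\omega\in L}f_\omega$.

Agents $t=1,2,\dots$ act in turn. Agent $t$ receives a private signal $s_t$ and chooses $a_t\in\{h,\ell\}$. Given the state $\omega$, signals are independent with distribution $\mu_\omega$. The correct action is $\theta=h$ if $\omega\in H$ and $\theta=\ell$ if $\omega\in L$. It pays one, and the other action pays zero. We write $\PP_\omega$ and $\EE_\omega$ for probability and expectation given the state.

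\subsubsection*{Signal Distributions and Extensions}
The model of BHJ has two equally likely states, $H=\{1\}$ and $L=\{-1\}$. The private belief $q=f_1/(f_1+f_{-1})$ has CDF $F_h$ under $\mu_1$ and $F_\ell$ under $\mu_{-1}$, and $F=(F_h+F_\ell)/2$. Since $dF_h=2q\,dF$ and $dF_\ell=2(1-q)\,dF$,
\begin{equation}\label{eq:facts}
F\le F_\ell\le 2F\qquad\text{and}\qquad F_h(q)\le 2qF(q).
\end{equation}
We always assume that $F$ is continuous, symmetric ($F(q)+F(1-q)=1$), and unbounded ($F(q)>0$ for $q>0$). It is \emph{tail-regular} with exponent $\alpha$ if $F(q)=\Theta(q^\alpha)$ as $q\to0$, and \emph{thin} if $F(q)=O(q)$.

For $\eps\in(0,1/2]$, an \emph{$\eps$-extension} of $F$ is an environment with states $1\in H$ and $-1\in L$, each of prior probability $(1-\eps)/2$, such that $f_1/(f_1+f_{-1})$ has CDF $F_h$ under $\mu_1$ and $F_\ell$ under $\mu_{-1}$. We call these two states \emph{ordinary} and the others \emph{rare}. An \emph{extension} is an $\eps$-extension for some $\eps$.

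An environment is \emph{monotone} if $\Omega$ and $S$ are subsets of $\mathbb R$, every state in $L$ lies below every state in $H$, and $f_{\omega'}/f_\omega$ is nondecreasing whenever $\omega'>\omega$.

\subsubsection*{Efficiency Criterion}
Let $W$ be the number of agents with $a_t\ne\theta$, and let $e_t=\PP[a_t\neq\theta]$. Learning is \emph{efficient} if $\EE[W]=\sum_t e_t<\infty$.

\subsection{Planner's Intervention}
The planner sees neither the state nor the signals. His information $\HH_t$ at the start of period $t$ consists of past actions, past messages, and his own past random draws. His belief is $\pi_t(\omega)=\PP[\omega\mid\HH_t]$.

An \emph{intervention} specifies, for every $t$, the distribution of a message $M_t$ given $\HH_t$. The message includes a transfer $\tau_t$, which promises agent $t$ the amount $|\tau_t|$ for choosing $h$ if $\tau_t>0$ and for choosing $\ell$ if $\tau_t<0$. The intervention is common knowledge, and agent $t$ observes only $t$, $M_t$, and $s_t$. Her social belief is $\nu_t(\omega)=\PP[\omega\mid M_t]$. The \emph{budget} is $B=\sum_t\EE|\tau_t|$. A \emph{disclosure policy} is an intervention without transfers, and \emph{full disclosure} means that $\nu_t=\pi_t$ for all $t$.

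\subsection{Agents' Decisions Under Intervention}
Agent $t$ chooses $h$ if her posterior probability of $H$ exceeds $(1-\tau_t)/2$, and $\ell$ if it is smaller. Ties are broken by any fixed rule. Let $D_t\subseteq S$ be the set of signals at which she chooses $\ell$; it is determined by $M_t$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\pi_{t+1}(\omega)\ \propto\
\begin{cases}
\pi_t(\omega)\,\mu_\omega(D_t)&\text{if }a_t=\ell,\\
\pi_t(\omega)\,(1-\mu_\omega(D_t))&\text{if }a_t=h.
\end{cases}
\end{equation}
Mutual absolute continuity ensures that $\pi_t$ has full support almost surely. If $|\tau_t|\le1/2$, the agent chooses $\ell$ only when her posterior probability of $H$ is at most $3/4$. In that case, for every $i\in H$,
\begin{equation}\label{eq:IC}
\nu_t(i)f_i\le 3\sum_{\omega\in L}\nu_t(\omega)f_\omega\qquad\text{on }D_t.
\end{equation}

\section{A Benchmark}\label{sec:benchmark}

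Our benchmark is the two-state model with a tail-regular $F$ of exponent $\alpha\ge1$. Theorem~1 of BHJ states that efficient learning requires $\limsup_t|\tau_t|=1$ almost surely, and hence $B=\infty$. Their Theorem~2 states that an infinite budget suffices, even under full disclosure. Our proofs do not use these theorems.

The following heuristic explains the impossibility. During a herd on $h$, let agent $t$ assign a small probability $y_t$ to the low state. Since her belief is correct on average, this costs of order $y_t$ mistakes. She dissents when her private belief is below $y_t$, which in the low state has probability of order $y_t^\alpha$. Efficiency requires $\sum_t y_t<\infty$, and overturning every wrong herd requires $\sum_t y_t^\alpha=\infty$. For $\alpha\ge1$ these requirements conflict.

\section{Results}\label{sec:results}

Let $F$ be tail-regular with exponent $\alpha\geq1$, and fix $r\in(\alpha,\alpha+1)$. The \emph{tilted $\eps$-extension} of $F$ has $L=\{-2,-1\}$, $H=\{1,2\}$, and $p_{-2}=p_2=\eps/2$. Its signal space is $(0,1)$, and its densities with respect to $dF$ are
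\[
f_{-2}(q)=\frac{q^{1-r}(1-q)^{r}}{Z},\quad f_{-1}(q)=2(1-q),\quad f_1(q)=2q,\quad f_2(q)=\frac{q^{r}(1-q)^{1-r}}{Z}.
\]
The normalizing constant $Z$ is finite because $r-1<\alpha$. The densities are proportional to $q^v(1-q)^{1-v}$ for $v=1-r,0,1,r$, so the environment is monotone. For uniform $F$ and $r=3/2$, the four signal distributions are beta distributions with parameters $(\frac12,\frac52)$, $(1,2)$, $(2,1)$, and $(\frac52,\frac12)$.

\begin{theorem}\label{thm:rare}
Let $F$ be tail-regular with exponent $\alpha\ge1$, and let $r\in(\alpha,\alpha+1)$. There is a constant $C$, depending only on $F$ and $r$, such that for every $\eps\in(0,1/2]$ the tilted $\eps$-extension admits a disclosure policy with
\[
\EE_\omega[W]\le C\log(1/\eps)\qquad\text{in every state }\omega .
\]
\end{theorem}

The bound holds in particular in the ordinary states, where signals are distributed exactly as in the benchmark. To see what has changed, let agent $t$ assign probability $y_t$ to state $-2$ during a herd on $h$. Since $f_{-2}/f_1$ is of order $q^{-r}$ near zero, she dissents when $q$ is below a cutoff of order $y_t^{1/r}$. In state $-1$, this has probability of order $y_t^{\alpha/r}$. Because $\alpha/r<1$, the two requirements of Section~\ref{sec:benchmark} are now compatible.\footnote{The interval $(\alpha,\alpha+1)$ is also the range of misperceived exponents that yield efficiency in \citet{ABMPT}, and the range of the parameter in the subsidy scheme of BHJ.}

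The policy sustains this doubt by occasionally fabricating a report. The proof shows that it can be chosen so that the probability of ever fabricating one is less than $\eps$.

The next result shows that the order of the bound cannot be improved and that the planner must withhold information. It places no restriction on the number of rare states or on their signals, beyond the standing assumptions.

\begin{theorem}\label{thm:lower}
Let $F$ be thin.
\begin{enumerate}[(i)]
\item There is a constant $c>0$, depending only on $F$, such that every intervention in every $\eps$-extension of $F$ satisfies $\EE[W]+B\ge c\log(1/\eps)$.
\item In every extension of $F$, learning is inefficient under full disclosure with a finite budget.
\end{enumerate}
\end{theorem}

Hence, for tail-regular signals with $\alpha\ge1$ and any fixed finite budget, the infimum of $\EE[W]$ over $\eps$-extensions and interventions is $\Theta(\log(1/\eps))$ as $\eps\to0$. Part~(ii) also shows that Theorem~\ref{thm:rare} is not simply a consequence of the rare states thickening the unconditional distribution of signals. Under full disclosure, any doubt that encourages dissent is worn down when agents see that no dissent has occurred.

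\subsection*{Which Signals Can Be Made Efficient?}
We now drop tail regularity and allow the rare states to be chosen freely.

\begin{theorem}\label{thm:threshold}
For a continuous, symmetric, unbounded $F$, the following are equivalent.
\begin{enumerate}[(i)]
\item In some extension of $F$, some intervention with a finite budget makes learning efficient.
\item For every $\eps\in(0,1/2]$, there is a monotone $\eps$-extension of $F$ with four states in which some disclosure policy makes learning efficient.
\item $F$ satisfies \eqref{eq:main}.
\end{enumerate}
\end{theorem}

Gaussian signals have $\log(1/F(q))=O(\log^2(1/q))$ near zero and so satisfy \eqref{eq:main}. If $F(q)=\exp(-q^{-\beta})$ near zero, the condition holds exactly when $\beta<1$.

The square root reflects a resource constraint. A rare state has one unit of probability to spread over signals of different strengths. The more it puts on signals of a given strength, the less doubt is needed to make agents act on them. Minimizing a total cost of the form $\sum_m b_m/w_m$ subject to $\sum_m w_m=1$ gives $(\sum_m\sqrt{b_m})^2$. An unlimited budget faces no such constraint, and it can succeed where rare states fail.

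\begin{example}\label{ex:gap}
Let $\log(1/F(q))=1/(q\log^2(1/q))$ for small $q$. Then \eqref{eq:main} fails, so no finite budget makes learning efficient in any extension of $F$. With an infinite budget, efficient learning is attainable in the two-state model under full disclosure.
\end{example}

\subsection*{A Test for a Given Environment}
Let $G$ be the CDF of a random variable with values in $(0,1)$. Define, with the convention $y/0=\infty$,
\[
\kappa_G(x)=\inf_{y\ge x}\frac{y}{G(y)} .
\]
This function is nondecreasing, and $x\le\kappa_G(x)\le1$ for $x\in(0,1]$. We say that $G$ \emph{passes the tail test} if
\begin{equation}\label{eq:test}
\int_0^1\frac{\kappa_G(x)}{x}\,dx<\infty,\qquad\text{or equivalently}\qquad\sum_{k\ge0}\kappa_G(2^{-k})<\infty .
\end{equation}
If doubt $y$ produces dissent with probability $G(y)$, then $y/G(y)$ is the price of dissent in terms of mistakes. A planner whose own doubt is $x$ can add to it, so $\kappa_G(x)$ is the best price available to him. The sum in \eqref{eq:test} adds up the cost of halving his doubt again and again.

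Let $\rho=f_H/(f_H+f_L)$, the private belief in $H$ under a uniform prior on $\Omega$. Define
\[
G_j(y)=\mu_j(\rho\le y)\quad\text{for }j\in L,\qquad G_j(y)=\mu_j(1-\rho\le y)\quad\text{for }j\in H .
\]
These functions do not depend on $p$.

\begin{theorem}\label{thm:test}
In a monotone environment, the following are equivalent.
\begin{enumerate}[(i)]
\item Some intervention with a finite budget makes learning efficient.
\item Some disclosure policy makes learning efficient.
\item $G_j$ passes the tail test for every $j\in\Omega$.
\end{enumerate}
That (iii) implies (ii) does not require monotonicity.
\end{theorem}

The necessary condition behind this theorem (Lemma~\ref{lem:necessary} below) also shows that additional states help only if some of them have sufficiently extreme signals.

\begin{corollary}\label{cor:thin}
Consider any environment with a state $i\in H$ such that $\mu_j(f_i\le yf_j)=O(y)$ as $y\to0$ for every $j\in L$. Then no intervention with a finite budget makes learning efficient. The same holds with $H$ and $L$ exchanged.
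\end{corollary}

Thus the finite-budget impossibility persists for Gaussian signals with a common variance and finitely many possible means. It also persists in every extension of a thin $F$ with a single rare state, so the four states of Theorem~\ref{thm:rare} are the fewest possible. With two states, the corollary gives the finite-budget conclusion of BHJ for every thin $F$, in line with a conjecture in their concluding section.

\section{Analysis}\label{sec:analysis}

We first derive a necessary condition for efficient learning, then describe the policy, and finally sketch how the theorems follow. Complete proofs are in the Appendix.

\subsection{Beliefs Along a Correct Herd}
The first lemma, a counterpart of Lemma~1 of BHJ, says that doubt about any state on the wrong side is paid for in mistakes.

\begin{lemma}\label{lem:doubt}
Under any intervention, for all $i\in H$, $j\in L$, and $t$,
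\[
\EE_i\Big[\min\Big\{1,\frac{\nu_t(j)}{\nu_t(i)}\Big\}\Big]\le\frac{e_t}{p_i\int\min\{f_i,f_j\}} .
\]
\end{lemma}

If learning is efficient, agents in state $i\in H$ eventually herd on $h$, and their doubts are summable. The same herd must also be likely to end quickly in every state $j\in L$.

\begin{lemma}\label{lem:herd}
Suppose that learning is efficient and $B<\infty$. Fix $i\in H$ and $j\in L$, and let $O_t=\nu_t(L)/\nu_t(i)$. Then, $\PP_i$-almost surely,
\begin{enumerate}[(a)]
\item $a_t=h$ and $|\tau_t|\le1/2$ for all large $t$;
\item $\sum_tO_t<\infty$;
\item $\sum_t\exp\big(-2\sum_{t'<t}\mu_j(D_{t'})\big)<\infty$.
\end{enumerate}
\end{lemma}

A single path with these properties already restricts the signals. For $i\in H$ and $j\in L$, let $\rho_i=f_i/(f_i+f_L)$ and $G_{ij}(y)=\mu_j(\rho_i\le y)$.

\begin{lemma}\label{lem:necessary}
If some intervention with a finite budget makes learning efficient, then $G_{ij}$ passes the tail test for all $i\in H$ and $j\in L$.
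\end{lemma}

\subsection{The Disclosure Policy}\label{sec:policy}
Suppose that every $G_j$ passes the tail test. We sort full-support beliefs $\pi$ into \emph{cells}. If $\pi(H)\ge\pi(L)$, the cell of $\pi$ is $(j,k)$, where $j$ is the most likely state in $L$, with ties broken in a fixed order, and $k=k(\pi)\ge0$ is the integer with
\[
2^{-k-1}<\pi(j)/\pi(H)\le2^{-k}.
\]
If $\pi(H)<\pi(L)$, we exchange the roles of $H$ and $L$. Let $x(\pi)=\min\{\pi(H),\pi(L)\}$. In cell $(j,k)$,
\begin{equation}\label{eq:cell}
\pi(j)\ge 2^{-k}/4\qquad\text{and}\qquad x(\pi)\le(n-1)2^{-k}.
\end{equation}
Let $\kappa_{jk}=2\kappa_{G_j}(2^{-k})$, and choose $y_{jk}\ge2^{-k}$ with $G_j(y_{jk})\ge y_{jk}/\kappa_{jk}$. Call the cell \emph{deep} if $\kappa_{jk}\le p_*/48$, and \emph{shallow} otherwise. By \eqref{eq:test}, only finitely many cells are shallow.

The policy has a starting date $T\ge1$. Agents before $T$ are told nothing. In each period $t\ge T$, the planner tosses a fair coin and proceeds as follows.
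\begin{itemize}
\item On heads, if $\pi_t$ lies in a deep cell $(j,k)$, he sends the message $(\text{unverified},\pi_t)$ with probability $\lambda_{jk}=p_*2^{-k}/(5y_{jk})$.
\item On tails, he draws a belief $\pi'$ from the unconditional distribution of $\pi_t$, independently of everything else. If $\pi'$ lies in a deep cell $(j,k)$, he sends $(\text{unverified},\pi')$ with probability $2^{-k}$. We call such a report \emph{fabricated}.
\item In all other cases he sends $(\text{verified},\pi_t)$.
\end{itemize}
The distribution of $\pi_t$ is determined by the policy before $t$, so the definition is not circular. By induction, $\pi_t$ and $M_t$ take finitely many values.

The message $(\text{verified},\pi)$ induces the belief $\pi$. For $\pi$ in a deep cell $(j,k)$,
\[
\PP[\omega,\ M_t=(\text{unverified},\pi)]=\tfrac12\,\PP[\pi_t=\pi]\,\big(\lambda_{jk}\pi(\omega)+2^{-k}p_\omega\big),
\]
so this message induces the belief
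\begin{equation}\label{eq:mix}
\nu_t\ \propto\ \pi+\frac{5y_{jk}}{p_*}\,p .
\end{equation}
An unverified report therefore restores some doubt about every state, including those that the planner has all but ruled out.

\begin{lemma}\label{lem:policy}
Suppose that every $G_j$ passes the tail test. Under the policy above, let
\[
J=n\sum_{t\ge T}\EE\big[2^{-k(\pi_t)}\big]\qquad\text{and}\qquad\bar x=\EE[x(\pi_T)].
\]
\begin{enumerate}[(a)]
\item $J$ is finite, and it bounds both $\sum_{t\ge T}e_t$ and the expected number of fabricated reports.
\item If $G_j(y)\ge c_0y^\gamma$ for all $j\in\Omega$ and $y\in(0,1]$, where $c_0>0$ and $\gamma\in(0,1)$, then
\[
J\le C\,p_*^{-1/(1-\gamma)^2}\,\bar x^{(1-\gamma)/2}
\]
for a constant $C$ that depends only on $n$, $c_0$, and $\gamma$.
\end{enumerate}
\end{lemma}

The proof assigns to each cell a concave function of the planner's belief. This function is a supermartingale, and it falls by a definite amount in expectation whenever the belief is in that cell. This bounds the time spent in each cell without tracking how the belief moves between cells.

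\subsection{Proof Sketch of the Theorems}
In the tilted extension, Lemma~\ref{lem:policy}(b) applies with $\gamma=\alpha/r$. A starting date of order $\log(1/\eps)$ makes $\bar x$ a high power of $\eps$, which gives Theorem~\ref{thm:rare}.

For Theorem~\ref{thm:lower}(i), we show that doubt about rare states adds at most $O(\sqrt\eps)$ per period to the planner's information about the ordinary states. For $\eps^{-1/2}$ periods he must therefore pay for information with mistakes or money, as in the benchmark. For part~(ii), we show that under full disclosure the sum inside the exponential in Lemma~\ref{lem:herd}(c) is $O(\sqrt{\log t})$, which is too small.

Theorems~\ref{thm:threshold} and~\ref{thm:test} combine Lemmas~\ref{lem:necessary} and~\ref{lem:policy}. For the former, we optimize the tail test over the signals of the rare states. For the latter, monotonicity makes the conditions of the two lemmas coincide.

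\section{Conclusions}\label{sec:conclusion}

The finite-budget impossibility of BHJ depends on agents being certain that there are only two states. For tail-regular signals with $\alpha\ge1$, two suitable states of total probability $\eps$ reduce the attainable expected number of mistakes from infinity to order $\log(1/\eps)$. The impossibility holds in every finite extension exactly when the integral in \eqref{eq:main} diverges.

The positive results need rare states with sufficiently extreme signals and a planner who can commit to a random reporting rule. We have not determined the best constant in front of $\log(1/\eps)$, or the optimal dependence on $\eps$ for signals that are not tail-regular. Without monotonicity, we do not have a test that is both necessary and sufficient for a given environment. Finally, the proof that \eqref{eq:main} is necessary uses the finiteness of the state space, and we leave open what infinitely many rare states can achieve.

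\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letters $c$ and $C$ denote positive constants whose values may change between occurrences. All CDFs equal one on $[1,\infty)$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:doubt}}]
Given $M_t$, the probability of a mistake is at least
\[
\nu_t(i)\mu_i(D_t)+\nu_t(j)\mu_j(S\setminus D_t)\ge\min\{\nu_t(i),\nu_t(j)\}\int\min\{f_i,f_j\}.
\]
Take expectations, and use that $\EE[\nu_t(i)\varphi(M_t)]=p_i\,\EE_i[\varphi(M_t)]$ for every $\varphi\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:herd}}]
Since $p_i>0$, both $W$ and $\sum_t|\tau_t|$ have finite expectation under $\PP_i$. This gives (a). By Lemma~\ref{lem:doubt}, $\sum_t\min\{1,\nu_t(\omega)/\nu_t(i)\}$ is finite $\PP_i$-almost surely for each $\omega\in L$. This gives (b).

For (c), let $Z_t=p_i\pi_t(j)/(p_j\pi_t(i))>0$, the density of $\PP_j$ with respect to $\PP_i$ on $\HH_t$. Then
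\[
\sum_t\EE_i\big[Z_{t+1}\one\{a_t=h\}\big]=\sum_t\PP_j[a_t=h]=\EE_j[W]<\infty .
\]
Together with (a), this shows that $\sum_tZ_t<\infty$ holds $\PP_i$-almost surely. Next, $\sum_t\EE_i[\mu_i(D_t)]=\EE_i[W]<\infty$. Hence $\mu_i(D_t)\to0$ almost surely under $\PP_i$, and $\mu_j(D_t)\to0$ by absolute continuity. By (a) and \eqref{eq:bayes}, for all large $t$,
\[
\frac{Z_{t+1}}{Z_t}=\frac{1-\mu_j(D_t)}{1-\mu_i(D_t)}\ge1-\mu_j(D_t)\ge e^{-2\mu_j(D_t)} .
\]
So the terms of the series in (c) are bounded by $Z_t$ times a finite constant that depends on the path.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:necessary}}]
Write $G=G_{ij}$, and fix a path on which the conclusions of Lemma~\ref{lem:herd} hold. Let
\[
g_t=\mu_j(D_t),\qquad y_t=3O_t,\qquad u_t=\exp\Big(-2\sum_{t'<t}g_{t'}\Big).
\]
Both $(y_t)$ and $(u_t)$ are summable, and $u_t$ decreases to zero. By \eqref{eq:IC}, there is a $t_0$ such that for $t\ge t_0$ we have $f_i\le y_tf_L$ on $D_t$, and hence $g_t\le G(y_t)$. Taking $y=\max\{u_t,y_t\}$ in the definition of $\kappa_G(u_t)$ gives $g_t\,\kappa_G(u_t)\le u_t+y_t$. As $\kappa_G$ is nondecreasing,
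\[
\int_0^{u_{t_0}}\frac{\kappa_G(x)}{x}\,dx\le\sum_{t\ge t_0}\kappa_G(u_t)\log\frac{u_t}{u_{t+1}}=2\sum_{t\ge t_0}g_t\,\kappa_G(u_t)<\infty .
\]
The integral over $[u_{t_0},1]$ is finite because $\kappa_G\le1$ there.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:policy}}]
The report in period $t\ge T$ is fabricated with probability at most $\EE[2^{-k(\pi_t)}]$. Agent $t$ could take the action favored by the reported belief. This rule errs only if the report is fabricated or the action favored by $\pi_t$ is wrong. Her actual rule does at least as well, so by \eqref{eq:cell},
\[
e_t\le\EE[2^{-k(\pi_t)}]+\EE[x(\pi_t)]\le n\,\EE[2^{-k(\pi_t)}].
\]
It remains to bound $J=n\sum_{j,k}2^{-k}N_{jk}$, where $N_{jk}$ is the expected number of periods $t\ge T$ in which $\pi_t$ lies in cell $(j,k)$. We treat $j\in L$; the case $j\in H$ is symmetric.

We use the following observation twice. Let $V\ge0$ be a bounded concave function of the belief. Given $\HH_t$ and $M_t$, the mean of $\pi_{t+1}$ is $\pi_t$, so $V$ does not rise in expectation after any message. If $V(\pi_t)-\EE[V(\pi_{t+1})\mid\HH_t]\ge\Delta$ whenever $\pi_t$ lies in cell $(j,k)$, then summing over $t$ gives
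\begin{equation}\label{eq:occupation}
N_{jk}\le\EE[V(\pi_T)]/\Delta .
\end{equation}

\emph{Deep cells.} Let $\pi_t=\pi$ lie in a deep cell $(j,k)$, and abbreviate $y=y_{jk}$ and $\kappa=\kappa_{jk}$. Note that $2^{-k}\le y\le\kappa\le p_*/48$. Suppose that the message is $(\text{unverified},\pi)$, and let $D$ be the set of signals at which the agent then chooses $\ell$. By \eqref{eq:mix}, her belief is proportional to $w=\pi+(5y/p_*)p$, and $5y\le w(\omega)\le2$ for every $\omega$.

If $\rho\le y$, then $f_H\le2yf_L$, and so
\[
\sum_{\omega\in H}w(\omega)f_\omega\le2f_H\le4yf_L<\sum_{\omega\in L}w(\omega)f_\omega .
\]
Thus $D$ contains $\{\rho\le y\}$, and
\begin{equation}\label{eq:power}
\mu_j(D)\ge G_j(y)\ge y/\kappa .
\end{equation}
On $D$ we have $\sum_{\omega\in H}\pi(\omega)f_\omega\le\sum_{\omega\in L}w(\omega)f_\omega$. Integrating over $D$, and using \eqref{eq:cell} and $n\le1/p_*$, gives
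\begin{equation}\label{eq:size}
\sum_{\omega\in H}\pi(\omega)\mu_\omega(D)\le w(L)\le n2^{-k}+\frac{5y}{p_*}\le\frac{6y}{p_*}\le\frac{y}{8\kappa}.
\end{equation}

Define $V(\pi')=\min\{\pi'(j),2^{-k}\pi'(H)\}$, so that $V(\pi)=\pi(j)$. Bound $V(\pi_{t+1})$ by the second entry of the minimum if $a_t=\ell$, and by the first if $a_t=h$. After this message, the expectation of $V(\pi_{t+1})$ is then at most
\[
2^{-k}\sum_{\omega\in H}\pi(\omega)\mu_\omega(D)+\pi(j)(1-\mu_j(D))\le V(\pi)-\frac{2^{-k}y}{8\kappa},
\]
where we used \eqref{eq:cell}, \eqref{eq:power}, and \eqref{eq:size}. Given $\HH_t$, the message is sent with probability at least $\lambda_{jk}/2=p_*2^{-k}/(10y)$. So \eqref{eq:occupation} holds with $\Delta=p_*4^{-k}/(80\kappa)$. Since $V(\pi')\le\min\{2^{-k},x(\pi')\}$ for every $\pi'$,
\begin{equation}\label{eq:deep}
2^{-k}N_{jk}\le\frac{80}{p_*}\,\kappa_{jk}\min\{1,2^k\bar x\}.
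\end{equation}

\emph{Shallow cells.} Let $\pi_t=\pi$ lie in a shallow cell $(j,k)$. The tail test implies that $\inf_{y>0}y/G_j(y)=0$, so we can choose $\delta=\delta_{jk}>0$ with $G_j(\delta)\ge8n2^k\delta$. With probability at least $1/2$, the report is verified and the agent holds the belief $\pi$. She could then choose $\ell$ exactly on $A=\{\rho\le\delta\}$. Since $\int_Af_H=\int_A\rho\,(f_H+f_L)\le n\delta$, her probability of a mistake is at most
\[
\pi(L)-\pi(j)G_j(\delta)+n\delta\le x(\pi)-n\delta .
\]
The quantity $x(\pi_{t+1})$ is the error probability of the planner's best guess of $\theta$, and one available guess is $a_t$. So after a verified report, the expectation of $x(\pi_{t+1})$ is at most $x(\pi)-n\delta$. As $n\ge2$, \eqref{eq:occupation} holds with $V=x$ and $\Delta=\delta$. Hence $N_{jk}\le\bar x/\delta_{jk}$.

\emph{Summation.} The two cases give
\begin{equation}\label{eq:J}
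J\le n\bar x\sum_{(j,k)\text{ shallow}}\frac1{\delta_{jk}}+\frac{80n}{p_*}\sum_{j\in\Omega}\sum_{k\ge0}\kappa_{jk}\min\{1,2^k\bar x\}.
\end{equation}
The first sum has finitely many terms, and the second converges by \eqref{eq:test}. This proves (a).

Under the hypothesis of (b), $\kappa_{jk}\le(2/c_0)2^{-k(1-\gamma)}$. Shallow cells therefore satisfy $2^k\le Cp_*^{-1/(1-\gamma)}$. We may take $\delta_{jk}=(c_02^{-k}/(8n))^{1/(1-\gamma)}$, so the first sum in \eqref{eq:J} is at most $Cp_*^{-1/(1-\gamma)^2}$. Since $\min\{1,v\}\le v^{(1-\gamma)/2}$ for $v\ge 0$, the second sum is at most $C\bar x^{(1-\gamma)/2}$. Part~(b) follows because $\bar x\le1$ and $p_*\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rare}}]
All constants in this proof depend only on $F$ and $r$. For $q\le1/2$, we have $f_H(q)\le Cq$ and $f_L(q)\ge cq^{1-r}$. Hence $\rho(q)\le Cq^r$ for all $q\in(0,1)$, with $C\ge1$. By monotonicity, the CDF of the signal in state $-2$ is at least $F_\ell$. So for $j\in L$ and $y\in(0,1]$,
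\[
G_j(y)\ge F_\ell\big((y/C)^{1/r}\big)\ge c_0\,y^{\alpha/r}.
\]
By symmetry, the same bound holds for $j\in H$. Since $\gamma=\alpha/r<1$, every $G_j$ passes the tail test, and Lemma~\ref{lem:policy}(b) applies with $p_*=\eps/2$.

An agent who is told nothing chooses $h$ if $q>1/2$ and $\ell$ if $q<1/2$. Given any state, the first $T-1$ actions are thus independent, and each is correct with probability at least $F_\ell(1/2)>1/2$. The planner's best guess is at least as accurate as their majority, so Hoeffding's inequality gives $\bar x\le e^{-c(T-1)}$. Let $T=1+\lceil K\log(1/\eps)\rceil$. Then
\[
J\le C\,(2/\eps)^{1/(1-\gamma)^2}\,\eps^{cK(1-\gamma)/2}.
\]
For a sufficiently large constant $K$, this is at most $\eps/2$ for all $\eps\in(0,1/2]$. In every state,
\[
\EE_\omega[W]\le T-1+J/p_*\le T\le C\log(1/\eps).
\]
The expected number of fabricated reports is at most $J\le\eps/2$.
\end{proof}

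For the lower bounds, we use the following inequality. In any extension of $F$, we have $f_{-1}\le f_1/u$ wherever $q=f_1/(f_1+f_{-1})$ exceeds $u$. So for every measurable $D\subseteq S$ and every $u>0$,
\begin{equation}\label{eq:NP}
\mu_{-1}(D)\le F_\ell(u)+\mu_1(D)/u .
\end{equation}
Let $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ denote the relative entropy of two Bernoulli distributions.

\begin{lemma}\label{lem:sqrt}
Let $F$ be thin. There is a constant $C$, depending only on $F$, such that in every extension of $F$ and for every measurable $D\subseteq S$,
\[
\mu_{-1}(D)\le C\sqrt{\mu_1(D)}\qquad\text{and}\qquad\mathrm{kl}\big(\mu_1(D),\mu_{-1}(D)\big)\le C\sqrt{\mu_1(D)} .
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
Let $a=\mu_1(D)$ and $b=\mu_{-1}(D)$. If $a=0$, then $b=0$ and there is nothing to prove. Otherwise, \eqref{eq:NP} with $u=\sqrt a$ gives $b\le C_0\sqrt a$, where $C_0\ge1$ depends only on $F$. By the symmetry of $F$, also $a\le C_0\sqrt b$. If $C_0\sqrt a\le1/2$, then $b\le1/2$ and
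\[
\mathrm{kl}(a,b)\le a\log(C_0^2/a)+2b\le C\sqrt a .
\]
If $C_0\sqrt a>1/2$, it suffices to bound $\mathrm{kl}(a,b)$ by a constant. By the data processing inequality, it is at most $\int\log\frac q{1-q}\,dF_h$, which is finite because $F$ is thin and symmetric.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Part (i).} All constants in this part depend only on $F$. Let $X=\EE[W]+B$, which we may assume is finite. Let $R$ be the set of rare states, and let $v_t=\nu_t(-1)/\nu_t(1)$. If $|\tau_t|\le1/2$, then \eqref{eq:IC} gives
\[
D_t\subseteq\{f_1\le6v_tf_{-1}\}\ \cup\ \Big\{\nu_t(1)f_1\le6\sum_{\omega\in R}\nu_t(\omega)f_\omega\Big\}.
\]
By \eqref{eq:facts}, the first set has $\mu_1$-measure at most $F_h(6v_t)\le C\min\{1,v_t\}^2$. Integrating the inequality that defines the second set shows that its $\mu_1$-measure is at most $6\nu_t(R)/\nu_t(1)$. Hence, whatever the transfer,
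\[
\sqrt{\mu_1(D_t)}\le C\min\{1,v_t\}+\sqrt{6\nu_t(R)/\nu_t(1)}+2|\tau_t| .
\]
We have $p_1\ge1/4$ and $\EE_1[\nu_t(R)/\nu_t(1)]\le\eps/p_1$. Moreover, $\int\min\{f_1,f_{-1}\}$ is positive and depends only on $F$. Lemma~\ref{lem:doubt} and Jensen's inequality therefore give
\[
\EE_1\Big[\sqrt{\mu_1(D_t)}\Big]\le C\big(e_t+\sqrt\eps+\EE|\tau_t|\big).
\]

Let $T=\lceil\eps^{-1/2}\rceil$, so that $T\sqrt\eps\le2$. Let $I$ be the relative entropy of $\PP_1$ with respect to $\PP_{-1}$ on $\HH_{T+1}$. Given the past, the planner's draws have the same distribution in both states. By the chain rule and Lemma~\ref{lem:sqrt},
\[
I=\sum_{t\le T}\EE_1\big[\mathrm{kl}(\mu_1(D_t),\mu_{-1}(D_t))\big]\le C(X+2).
\]
The inequality of \citet{BH} states that $P(A)+Q(A^c)\ge\frac12e^{-I}$ for every event $A$ if $P$ has relative entropy $I$ with respect to $Q$. Applied to $A=\{a_t=\ell\}$, it gives $e_t\ge e^{-I}/8$ for $t\le T$. Therefore
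\[
e^X\ge X\ge\tfrac18\,\eps^{-1/2}e^{-C(X+2)},
\]
and so $\log(1/\eps)\le C(X+1)$. Finally, $\nu_1=p$, so $X\ge e_1\ge\frac14\int\min\{f_1,f_{-1}\}$. Thus $X+1\le CX$, which proves (i).

\emph{Part (ii).} Suppose that learning is efficient under full disclosure with $B<\infty$. Fix a path on which the conclusions of Lemma~\ref{lem:herd} hold for $i=1$ and $j=-1$, and let $d_t=\mu_1(D_t)$. For all large $t$, we have $a_t=h$, $|\tau_t|\le1/2$, and $O_t=\pi_t(L)/\pi_t(1)\le1/6$. For these $t$, integrating \eqref{eq:IC} over $D_t$ gives
\[
d_t\le3\sum_{\omega\in L}\frac{\pi_t(\omega)}{\pi_t(1)}\,\mu_\omega(D_t)\le\frac12 .
\]
By \eqref{eq:bayes},
\[
O_{t+1}\le\frac{O_t-d_t/3}{1-d_t}=O_t-\frac{d_t(1/3-O_t)}{1-d_t}\le O_t-\frac{d_t}6 .
\]
Hence $\sum_{t'\ge t}d_{t'}\le6O_t$ for all large $t$. Since $(O_t)$ is summable, $\sum_tt\,d_t<\infty$. Lemma~\ref{lem:sqrt} and the Cauchy--Schwarz inequality now give
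\[
\sum_{t'<t}\mu_{-1}(D_{t'})\le C\Big(\sum_{t'}t'd_{t'}\Big)^{1/2}\Big(\sum_{t'<t}\frac1{t'}\Big)^{1/2}=O\big(\sqrt{\log t}\big).
\]
The terms of the series in Lemma~\ref{lem:herd}(c) then exceed $1/t$ for all large $t$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:threshold}}]
Let $\Lambda(q)=\log(1/F(q))$, a nonincreasing function. Clearly (ii) implies (i).

\emph{(iii) implies (ii).} For $m\ge0$, let $K_m=m+\Lambda(2^{-m})$, which increases to infinity. The part of the integral in \eqref{eq:main} over $[2^{-m-2},2^{-m-1}]$ is at least $c\sqrt{2^{-m}\Lambda(2^{-m-1})}$. Hence
\[
\sigma=\sum_{m\ge0}\sqrt{2^{-m}K_{m+1}}<\infty .
\]
Let $w_m=\sqrt{2^{-m}K_{m+1}}/\sigma$. Take the states, the prior, the signal space, and $f_{\pm1}$ as in the tilted extension, and define
\[
f_{-2}(q)=f_{-1}(q)\sum_{m\ge0}w_m\frac{\one\{q<2^{-m}\}}{F_\ell(2^{-m})},\qquad f_2(q)=f_{-2}(1-q).
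\]
These are positive probability densities with respect to $dF$. The ratio $f_{-2}/f_{-1}$ is nonincreasing and $f_2/f_1$ is nondecreasing, so we obtain a monotone $\eps$-extension.

Let $m\ge1$ and $q<2^{-m}$. Then $f_2(q)=w_0f_1(q)$, so $f_H(q)\le4q$. Also $f_L(q)\ge w_m/F_\ell(2^{-m})$. Therefore
\[
\rho(q)\le y_m:=4\cdot2^{-m}F_\ell(2^{-m})/w_m .
\]
For both $j\in L$, it follows that $G_j(y_m)\ge F_\ell(2^{-m})$. Moreover, $y_m\ge2^{-m}F(2^{-m})\ge e^{-K_m}$. So $\kappa_{G_j}(x)\le4\cdot2^{-m}/w_m$ for $x\le e^{-K_m}$, and
\[
\int_0^{e^{-K_1}}\frac{\kappa_{G_j}(x)}x\,dx\le\sum_{m\ge1}\frac{4\cdot2^{-m}}{w_m}\,(K_{m+1}-K_m)\le4\sigma^2 .
\]
Thus $G_j$ passes the tail test for $j\in L$, and by symmetry for $j\in H$. Lemma~\ref{lem:policy}(a) with $T=1$ gives (ii).

\emph{(i) implies (iii).} By Lemma~\ref{lem:necessary}, $G=G_{1,-1}$ passes the tail test. For $k\ge0$, let
\[
A_k=\{\rho_1\le2^{-k}\},\qquad z_k=2^k\mu_1(A_k),\qquad b_k=\frac{2^{-k}}{\mu_{-1}(A_k)}=\frac{2^{-k}}{G(2^{-k})}\in(0,\infty].
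\]
Then $z_0=b_0=1$. Because there are finitely many states,
\begin{equation}\label{eq:resource}
\sum_{k\ge0}z_k\le2\int\frac{d\mu_1}{\rho_1}=2\int(f_1+f_L)\le2n .
\end{equation}
Rounding $y\in[2^{-k},1]$ up to a power of two shows that $\min_{k'\le k}b_{k'}\le2\kappa_G(2^{-k})$. In particular, $\liminf_kb_k=0$.

Let $k_0=0$, and let $k_{m+1}$ be the first $k>k_m$ with $b_k\le b_{k_m}/2$. By induction, $b_k>b_{k_m}/2$ for all $k<k_{m+1}$. So $b_{k_m}\le4\kappa_G(2^{-k})$ for $k_m\le k<k_{m+1}$. Since $b_{k_m}$ at least halves at each step,
\begin{equation}\label{eq:prices}
\sum_{m\ge0}k_{m+1}b_{k_m}=\sum_{m\ge0}(k_{m+1}-k_m)\sum_{m'\ge m}b_{k_{m'}}\le8\sum_{k\ge0}\kappa_G(2^{-k})<\infty .
\end{equation}

Now let
\[
u_m=2z_{k_m}b_{k_m}=\frac{2\mu_1(A_{k_m})}{\mu_{-1}(A_{k_m})}>0 .
\]
Then $u_0=2$ and $u_m\to0$. Apply \eqref{eq:NP} with $D=A_{k_m}$ and $u=u_m$. Together with \eqref{eq:facts} and $b_{k_m}\le1$, this gives
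\[
F(u_m)\ge\tfrac12F_\ell(u_m)\ge\tfrac14\mu_{-1}(A_{k_m})\ge2^{-k_m-2}.
\]
Every $q\in(0,1)$ lies in $(u_{m+1},u_m]$ for the largest $m$ with $u_m\ge q$. For this $m$, we have $\Lambda(q)\le k_{m+1}+2\le3k_{m+1}$. Hence
\[
\int_0^1\sqrt{\frac{\Lambda(q)}q}\,dq\le\sum_{m\ge0}\sqrt{3k_{m+1}}\int_0^{u_m}\frac{dq}{\sqrt q}=2\sqrt6\sum_{m\ge0}\sqrt{k_{m+1}b_{k_m}}\,\sqrt{z_{k_m}} .
\]
The last sum is finite by the Cauchy--Schwarz inequality, \eqref{eq:resource}, and \eqref{eq:prices}.
\end{proof}

\begin{proof}[\textbf{Proof for Example~\ref{ex:gap}}]
Near zero, the integrand in \eqref{eq:main} is $1/(q\log(1/q))$, so the integral diverges.

For the second claim we use the subsidy scheme and the argument of Theorem~2 of BHJ, with different cutoffs. For large $t$, define $c_t$ by $F_\ell(c_t)=24/t$. By \eqref{eq:facts}, $c_t\sim1/(\log t\,(\log\log t)^2)$. Under full disclosure, an unsubsidized agent chooses $\ell$ when $q$ is below $\pi_t(-1)$. For large $t$, offer the transfer that moves this cutoff to the nearest point of $[c_t,1-c_t]$.

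In state $1$, a cutoff $u$ multiplies $\sqrt{\pi_t(-1)/\pi_t(1)}$ in expectation by
\[
A(u)=\sqrt{F_h(u)F_\ell(u)}+\sqrt{(1-F_h(u))(1-F_\ell(u))}\le1-\tfrac12\Big(\sqrt{F_\ell(u)}-\sqrt{F_h(u)}\Big)^2 .
\]
For $u\le1/5$, we have $F_h(u)\le F_\ell(u)/4$, so $A(u)\le1-F_\ell(u)/8$. Also $A(u)=A(1-u)$, and $A$ is bounded away from one on $[1/5,4/5]$, where it is continuous and $F_h<F_\ell$. So $A\le1-3/t$ on $[c_t,1-c_t]$ for large $t$, and $\EE_1\sqrt{\pi_t(-1)/\pi_t(1)}=O(t^{-3})$. If $\pi_t(-1)\le c_t$, the cutoff is $c_t$. By Markov's inequality and \eqref{eq:facts},
\[
\PP_1[a_t=\ell]\le\PP_1[\pi_t(-1)>c_t]+F_h(c_t)\le Ct^{-3}c_t^{-1/2}+48c_t/t .
\]
Both terms are summable. The same holds in state $-1$ by symmetry.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:test}}]
Lemma~\ref{lem:policy}(a) shows that (iii) implies (ii) in any environment, and (ii) implies (i). Assume (i), fix $j\in L$, and let $i$ be the lowest state in $H$. By Lemma~\ref{lem:necessary}, $G_{ij}$ passes the tail test.

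By monotonicity, $\rho_i$ and $f_H/f_i$ are nondecreasing. Fix $s_0\in S$, and let
\[
C=\max\{f_H(s_0)/f_i(s_0),\ 1/\rho_i(s_0)\}\ge1 .
\]
For $s\le s_0$, we have $f_H(s)\le Cf_i(s)$, and hence $\rho(s)\le C\rho_i(s)$. For $s>s_0$, we have $\rho(s)\le1\le C\rho_i(s)$. So $G_{ij}(y)\le G_j(Cy)$ for all $y>0$, and
\[
\kappa_{G_j}(x)\le\kappa_{G_j}(Cx)\le C\kappa_{G_{ij}}(x).
\]
Thus $G_j$ passes the tail test. For $j\in H$, exchange $H$ and $L$ and reverse the orders on $\Omega$ and $S$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:thin}}]
Let $y\le1/2$ and $A=\{\rho_i\le y\}$. On $A$ we have $f_i\le2yf_L$, so $A$ is covered by the sets $A_\omega=\{f_i\le2nyf_\omega\}$ for $\omega\in L$. By hypothesis, $\mu_i(A_\omega)\le2ny\,\mu_\omega(A_\omega)\le Cy^2$. Hence, for $j\in L$,
\[
G_{ij}(y)=\mu_j(A)\le\mu_j(f_i\le yf_j)+\mu_i(A)/y\le Cy .
\]
So $\kappa_{G_{ij}}$ is bounded away from zero, and $G_{ij}$ fails the tail test. The claim follows from Lemma~\ref{lem:necessary}.
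\end{proof}

\end{document}
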